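\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\zb}{\bar z}
\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=*,itemsep=2pt}

\title{\bf Turning Points of the Free Boundaries in Optimal Consumption and Investment with Costly Income Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

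\begin{document}
\maketitle

\begin{abstract}
\noindent
In the model of Ha and Jeon, an investor with constant relative risk aversion may buy irreversible increases of her income before a fixed retirement date, but may not borrow against that income. We ask how often her free boundaries can change direction as the time to retirement ranges over the half-line. We assume a nonzero risk premium, a finite Merton value and a price of income below the value of a perpetuity. The answer then depends only on how risk aversion compares with one. Above one, the zero-wealth boundary increases, while the purchase boundary and the wealth threshold for purchases are both U-shaped, the boundary turning first. At one, nothing turns. Below one, the purchase boundary and the threshold decrease, and the zero-wealth boundary has exactly one hump. Thus the U-shaped threshold found numerically by Ha and Jeon occurs if and only if risk aversion exceeds one. The proof rests on a three-point maximum principle for the velocity of the level curves of effective human wealth, which passes through both singular times of the problem. We also determine the sign of the horizon effect on the risky position at horizons where purchases are possible. When no stationary solution exists, we show that both boundaries decay exponentially, at a rate fixed by a scalar equation, or like the inverse of the horizon in the critical case.
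\end{abstract}

\section{Introduction}\label{sec:intro}

A worker who can pay for training must decide how much liquid wealth to build up first. A distant retirement date makes the resulting raise more valuable, which suggests that the young should be content with a smaller buffer than the old. But the prospect of future raises also changes consumption, and with it the buffer that a borrowing constraint calls for. \citet{HJ} study this trade-off in a continuous-time model in which income is bought at a constant price. They show that nothing is bought during a final window before retirement. At longer horizons the consumption--income ratio is kept between a zero-wealth boundary and a purchase boundary, and income is bought when the wealth--income ratio reaches a threshold.

Their computations show curves that change direction. In the baseline, with risk aversion two, the threshold falls and then rises with the time to retirement. In an example with risk aversion below one, the zero-wealth boundary rises and then falls. They present these shapes as features of the chosen parameters. Of the three curves, only the zero-wealth boundary is proved to be monotone beyond the window, and only for risk aversion at least one. This paper asks how many turning points the three curves can have, which of them turn, and in what order.

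We answer the question whenever the risk premium is nonzero, the Merton value is finite and income is cheaper than a perpetuity. There are exactly three configurations. If relative risk aversion exceeds one, the purchase boundary turns once and the threshold turns once, strictly later. If it is below one, the zero-wealth boundary turns once and the other two curves decrease. With logarithmic utility all three are strictly monotone. The other parameters affect the location of the turning points, which may lie beyond a given working life, but not their number. In particular, a finite deadline can push the threshold below its long-run level if and only if risk aversion exceeds one.

The main step is a shape property of the solution. The two boundaries are the extreme level curves of effective human wealth, and we show that the logarithmic velocity of these curves is unimodal in the level at every horizon. This cannot be propagated from regular initial data. At retirement the range of levels collapses to a point, and at the end of the window the purchase boundary comes in from infinity. We therefore work with finite time increments. Their spatial derivative is bounded from above, and this one-sided bound carries a three-point maximum principle through both singularities. Unimodality leaves room for at most one of the boundaries to turn, and a balance law decides which. The threshold is a nonlocal functional of the solution and needs a further identity, which shows that each of its critical points is a strict minimum.

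The same shape property has two more consequences. Between the window and a critical horizon, a longer horizon lowers the risky position of poor investors and raises that of investors close to the threshold. Beyond the critical horizon, the effect has the sign of one minus risk aversion throughout the no-action region. We also settle the long-run behavior in the regime without a stationary solution, where \citet{HJ} prove that the zero-wealth boundary has lower limit zero and observe exponential decay numerically. We identify the rate, and show that on the edge of this regime the decay is algebraic instead.

\paragraph{Related literature.}
The portfolio problem descends from \citet{Merton}, and the treatment of the borrowing constraint from \citet{HePages} and \citet{EKJ}. \citet{KimJeon} consider income adjustment without a retirement date. We take existence, regularity, optimality and the hodograph equation from \citet{HJ}.

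That one-dimensional parabolic equations do not create oscillations is a principle going back to Sturm; see \citet{Matano} and \citet{Angenent}. \citet{Friedman} studies piecewise monotone free boundaries of parabolic variational inequalities. The idea of following a quotient of time and space derivatives, which is what our velocity is, comes from \citet{FJ}. It was used by \citet{Ekstrom} and \citet{CCJZ} to prove convexity of the exercise boundary of the American put. Those convexity results concern one monotone boundary, whereas we need to determine which of two coupled boundaries loses monotonicity. Maximum principles in several points are modeled on \citet{Korevaar}. Treating the slope as a function of the level, and obtaining a travelling wave from its monotonicity in time, goes back to \citet{KPP}.

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model and states the theorems. Section~\ref{sec:velocity} proves unimodality of the velocity. Section~\ref{sec:turning} derives the turning points, the horizon effects and the long-run behavior. Section~\ref{sec:implications} compares the theorems with the published computations, and Section~\ref{sec:conclusion} concludes.

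\section{Model and main results}\label{sec:model}

\subsection{Market, income and preferences}
The interest rate is $r>0$. A stock has volatility $\sigma>0$ and market price of risk $\theta$, and is driven by a Brownian motion $B$. Up to the retirement date $T$ the investor chooses consumption $c$, a risky position $\pi$ and a nondecreasing income rate $\Xi$, each unit of which costs $p>0$. Starting from wealth $x$ and income $\xi$ at time $t$, she must respect
\[
 \mathrm dX_s=(rX_s+\sigma\theta\pi_s-c_s+\Xi_s)\dd s+\sigma\pi_s\dd B_s-p\dd\Xi_s,\qquad X_s\ge0 .
\]
She maximizes expected utility of consumption, with discount rate $\beta>0$ and constant relative risk aversion $\gamma>0$ (logarithmic utility if $\gamma=1$). At $T$ income ends and she receives the infinite-horizon Merton value of $X_T$. Set
\begin{equation}\label{eq:constants}
 a=\frac{\theta^2}{2\gamma^2},\qquad K=r+\frac{\beta-r}{\gamma}+(\gamma-1)a,\qquad b_0=r-K-a,\qquad \chi=(1-rp)\frac{\gamma-1}{\gamma}.
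\end{equation}

\begin{assumption}\label{ass}
$\theta\neq0$, $K>0$ and $rp<1$.
\end{assumption}

This assumption is in force throughout. If $rp\ge1$, income is never bought. Write $\tau=T-t$, $z=x/\xi$ and $\varphi(\tau)=(1-\ee^{-r\tau})/r$, and define $\tau_p$ by $\varphi(\tau_p)=p$.

\subsection{The optimal strategy}
The following description is from \citet[Theorems 2.4 and 2.5, Proposition 2.6 and, for $\gamma=1$, Remark 2.10]{HJ}. The optimal policies have the form
\begin{equation}\label{eq:policies}
 c^*=\xi\,\lambda(\tau,z),\qquad \pi^*=\frac{\theta}{\gamma\sigma}\,\xi\,\bigl(z+W(\tau,\lambda(\tau,z))\bigr),
\end{equation}
where $W\in[0,p]$ is the effective human wealth per unit of income. No income is bought when $\tau\le\tau_p$. When $\tau>\tau_p$, income is bought as soon as $z$ reaches the \emph{threshold} $\zb(\tau)\in(0,\infty)$. The \emph{zero-wealth boundary} and the \emph{purchase boundary} are
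\[
 L(\tau)=\lambda(\tau,0)\in(0,1)\quad(\tau>0),\qquad H(\tau)=\lambda(\tau,\zb(\tau))\quad(\tau>\tau_p).
\]
For $z\ge\zb(\tau)$ we have $\lambda=(z+p)/d(\tau)$, so that $\zb+p=dH$. The functions $L$, $H$, $\zb$ and $d$ are smooth on these ranges of $\tau$ and do not depend on $T$. Moreover $L(0+)=0$, and
\begin{equation}\label{eq:corner}
 H(\tau)\to\infty,\qquad \zb(\tau)\to\infty,\qquad d(\tau)\to1/K\qquad(\tau\downarrow\tau_p).
\end{equation}

\subsection{Main results}
The first theorem lists all turning points.

\begin{theorem}\label{thm:shape}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $\gamma>1$, then $L'>0$ on $(0,\infty)$, and there are $\tau_p<\tau_H<\tau_z<\infty$ with
\[
 \sgn H'(\tau)=\sgn(\tau-\tau_H),\qquad \sgn\zb'(\tau)=\sgn(\tau-\tau_z)\qquad(\tau>\tau_p).
\]
Both minima are nondegenerate: $H''(\tau_H)>0$ and $\zb''(\tau_z)>0$.
\item If $\gamma=1$, then $L'>0$ on $(0,\infty)$, and $H'<0$ and $\zb'<0$ on $(\tau_p,\infty)$.
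\item If $\gamma<1$, then $H'<0$ and $\zb'<0$ on $(\tau_p,\infty)$, and there is $\tau_L\in(\tau_p,\infty)$ with
\[
 \sgn L'(\tau)=\sgn(\tau_L-\tau)\qquad(\tau>0).
\]
\end{enumerate}
In all three cases $(\log H)''>0$ wherever $\zb'\le0$.
\end{theorem}

\paragraph{Horizon effects.}
Let $\Pi(\tau,z)=|\pi^*|/\xi$. Define the critical horizon $\tau^\circ$ as $\tau_z$ if $\gamma>1$, as $\infty$ if $\gamma=1$, and as $\tau_L$ if $\gamma<1$. Derivatives in $\tau$ are taken at fixed $z$.

\begin{theorem}\label{thm:policy}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $\tau_p<\tau<\tau^\circ$, there is $z_\pi\in(0,\zb(\tau))$ such that $\sgn\Pi_\tau(\tau,z)=\sgn(z-z_\pi)$ for $0<z<\zb(\tau)$.
\item If $\tau>\tau^\circ$, then $\sgn\Pi_\tau(\tau,z)=\sgn(1-\gamma)$ for $0<z<\zb(\tau)$.
\item Let $\gamma<1$. If $\tau_p<\tau<\tau_L$, there is $z_c\in(0,\zb(\tau))$ such that $\sgn\lambda_\tau(\tau,z)=\sgn(z_c-z)$ for $z\ge0$. If $\tau>\tau_L$, then $\lambda_\tau(\tau,z)<0$ for all $z\ge0$.
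\end{enumerate}
\end{theorem}

Part (c) complements \citet[Theorem 2.7(c) and Remark 2.10]{HJ}, by which $\lambda_\tau\ge0$ when $\gamma\ge1$.

\paragraph{The long run.}
For $g\in\mathbb R$ let $U_g$ solve
\begin{equation}\label{eq:U}
 aU_g'=g-b_0-\frac{1-rw}{U_g}\quad(0\le w\le p),\qquad aU_g(p)=\frac{1-rp}{\gamma}.
\end{equation}
The solution exists and is positive on $[0,p]$ (Section~\ref{sec:long}). By \citet[Theorem 2.9 and Remark 2.10]{HJ}, the stationary problem is solvable if and only if $aU_0(0)<1$, and this always holds when $\gamma\ge1$. In that case $L$, $H$ and $\zb$ converge to their stationary values. Otherwise $\liminf_{\tau\to\infty}L(\tau)=0$. The next theorem describes this second case.

\begin{theorem}\label{thm:long}
Let Assumption~\ref{ass} hold and $aU_0(0)\ge1$. There is a unique $g\ge0$ with $aU_g(0)=1$, and as $\tau\to\infty$,
\[
 \frac{H(\tau)}{L(\tau)}\to\exp\int_0^p\frac{\mathrm ds}{U_g(s)},\qquad
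 \zb(\tau)\downarrow\int_0^p\Bigl[\exp\Bigl(\int_w^p\frac{\mathrm ds}{U_g(s)}\Bigr)-1\Bigr]\dd w>0 .
\]
\begin{enumerate}
\item If $aU_0(0)>1$, then $g>0$ and $\ee^{g\tau}L(\tau)$ has a limit in $(0,\infty)$.
\item If $aU_0(0)=1$, then $g=0$ and
\[
 \tau L(\tau)\to\int_0^p\exp\Bigl(-\int_0^w\frac{1-rs}{aU_0(s)^2}\dd s\Bigr)\dd w .
\]
\end{enumerate}
\end{theorem}

The limit $\zb^\infty=\lim_{\tau\to\infty}\zb(\tau)$ therefore exists for all parameters. By Theorem~\ref{thm:shape} and \eqref{eq:corner}, the threshold stays strictly above $\zb^\infty$ when $\gamma\le1$. When $\gamma>1$ it crosses $\zb^\infty$ exactly once and approaches it from below.

\section{The velocity of the level curves}\label{sec:velocity}

\subsection{The hodograph equation}
Let $I_\tau=[0,\varphi(\tau))$ for $0<\tau\le\tau_p$ and $I_\tau=[0,p]$ for $\tau>\tau_p$, and put $\Omega=\{(\tau,w):\tau>0,\ w\in I_\tau\}$. Let $\X(\tau,\cdot)$ be the inverse of $\lambda(\tau,\cdot)$. We use the following facts from \citet[Theorems 3.1 and 3.5, Lemma 3.3, Corollary 3.8, Section 3.4 and Remark 2.10]{HJ}.

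\begin{proposition}[Ha and Jeon]\label{prop:HJ}
The relation $W(\tau,\ee^{\rho(\tau,w)})=w$, with $\ee^\rho$ in the closed no-action region, defines a function $\rho\in C^\infty(\Omega)$ with $\rho_w>0$. It satisfies $\ee^{\rho(\tau,0)}=L(\tau)$ and, for $\tau>\tau_p$, $\ee^{\rho(\tau,p)}=H(\tau)$. Put $u=1/\rho_w$.
\begin{enumerate}
\item On $\Omega$,
\begin{equation}\label{eq:hodo}
 \rho_\tau=-au_w-b_0-\frac{1-rw}{u},\qquad au(\tau,0)=1-L(\tau),\qquad au(\tau,p)=\frac{1-rp}{\gamma}\quad(\tau>\tau_p).
\end{equation}
\item For $0<\tau\le\tau_p$, $\rho(\tau,w)\to\infty$ as $w\uparrow\varphi(\tau)$.
\item For each $\tau_1>\tau_p$, $u$ is bounded above and away from zero on $[\tau_1,\infty)\times[0,p]$.
\item For $\lambda\ge L(\tau)$, $\X(\tau,\lambda)=\lambda\int_{L(\tau)}^\lambda W(\tau,\eta)\eta^{-2}\dd\eta$. For $\tau\le\tau_p$, $\X_\tau\le0$.
\end{enumerate}
\end{proposition}

The object we study is the velocity $\psi=\rho_\tau$. Its boundary values are $\psi(\tau,0)=L'/L$ and $\psi(\tau,p)=H'/H$. Since $u_\tau=-u^2\psi_w$, differentiation of \eqref{eq:hodo} gives, with $A=au^2$,
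\begin{equation}\label{eq:psi}
 \psi_\tau=(A\psi_w)_w-(1-rw)\psi_w,\qquad A\psi_w=L\psi\ \text{ at }w=0,\qquad \psi_w=0\ \text{ at }w=p\ \ (\tau>\tau_p).
\end{equation}
We also need
\[
 m=\ee^{-\rho},\qquad M(\tau,w)=\int_0^wm,\qquad N=-M_\tau=\int_0^wm\psi,\qquad Y=M\psi-N .
\]
Note that $Y(\tau,0)=0$ and $Y_w=M\psi_w$. Let $Z(\tau,w)=\X(\tau,\ee^{\rho(\tau,w)})$ be the wealth--income ratio at the level $w$. The computations in Appendix~\ref{app} give
\begin{gather}
 Z=\frac Mm-w,\qquad Z_w=\frac M{mu},\qquad Z_\tau=\frac Ym,\qquad \X_\tau(\tau,\ee^\rho)=-\frac Nm,\label{eq:Z}\\
 M_\tau=1-KM+(au-1+rw)m,\label{eq:M}\\
 N_\tau=\mathcal AN-KN,\qquad \mathcal A=A\partial_{ww}+(2au-1+rw)\partial_w .\label{eq:N}
\end{gather}
For $\tau>\tau_p$ we have $Z(\tau,p)=\zb$, hence $d=M(\tau,p)$. At $w=p$, \eqref{eq:M} becomes the equation
\begin{equation}\label{eq:d}
 d'=1-Kd-\chi/H,
\end{equation}
which \citet{HJ} derive in the original variables.

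We use the strong maximum principle and Hopf's lemma \citep[Chapter 3]{PW} in the following form.

\medskip\noindent
(SMP) \emph{Let $f\ge0$, $f\not\equiv0$, be a smooth solution of a homogeneous linear uniformly parabolic equation with smooth coefficients on $[t_1,t_2]\times[w_1,w_2]$. Then $f(t_2,\cdot)>0$ on $(w_1,w_2)$, and its inward derivative is positive at each endpoint where it vanishes.}

\begin{lemma}\label{lem:window}
$L'>0$ on $(0,\tau_p]$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:HJ}(d) and \eqref{eq:Z}, $N\ge0$ for $\tau\le\tau_p$. Also $N(\tau,0)=0$ and $N_w(\tau,0)=L'/L^2$. Fix $\tau_2\le\tau_p$. As $L(0+)=0<L(\tau_2)$, there is $\tau_1<\tau_2$ with $L'(\tau_1)>0$. Then $N\not\equiv0$ on $[\tau_1,\tau_2]\times[0,\varphi(\tau_1)/2]$, and (SMP) applied to \eqref{eq:N} gives $L'(\tau_2)>0$.
\end{proof}

\subsection{A three-point maximum principle}
The boundary condition at $w=0$ in \eqref{eq:psi} pulls $\psi$ toward zero. To account for it we attach an isolated point carrying the value zero: put $I_\tau^+=\{-1\}\cup I_\tau$ and $\psi(\tau,-1)=0$.

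\begin{proposition}\label{prop:valley}
For every $\tau>0$ and all $w_1<w_2<w_3$ in $I_\tau^+$,
\begin{equation}\label{eq:valley}
 \psi(\tau,w_2)\ge\min\{\psi(\tau,w_1),\psi(\tau,w_3)\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\delta,\bar\tau>0$. Put $\omega(\tau,w)=\rho(\tau+\delta,w)-\rho(\tau,w)$ on $\Omega$, and $\omega(\tau,-1)=0$. It suffices to prove \eqref{eq:valley} for $\omega$ and $\tau\le\bar\tau$, and then to divide by $\delta$ and let $\delta\downarrow0$.

\emph{Properties of the increment.} Let $\widehat A=a\,u(\tau,w)u(\tau+\delta,w)>0$. Subtracting two copies of \eqref{eq:hodo} gives
\begin{equation}\label{eq:omega}
 \omega_\tau=(\widehat A\omega_w)_w-(1-rw)\omega_w,\qquad \sgn\omega_w(\tau,0)=\sgn\omega(\tau,0),\qquad \omega_w(\tau,p)=0\quad(\tau>\tau_p).
\end{equation}
The second relation holds because $\widehat A\omega_w=L(\tau+\delta)-L(\tau)$ at $w=0$. Consider the compact set
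\[
 \mathcal C=\bigl\{(\tau,w):0\le\tau\le\bar\tau,\ 0\le w\le\min\{\varphi(\tau),p\}\bigr\}.
\]
Its translate by $\delta$ in time lies in $\Omega$, so $\rho$ and $\rho_w$ are bounded on the translate. Since $\rho_w>0$, there is $C>0$ with
\begin{equation}\label{eq:onesided}
 \omega_w\le C\qquad\text{on }\mathcal C\cap\Omega .
\end{equation}
The set $\mathcal C\setminus\Omega$ consists of the origin and the points $(\tau_0,\varphi(\tau_0))$ with $0<\tau_0\le\min\{\tau_p,\bar\tau\}$. At a point of the second kind, monotonicity in $w$ and continuity on $\Omega$ give $\liminf\rho\ge\rho(\tau_0,w')$ for every $w'<\varphi(\tau_0)$. By Proposition~\ref{prop:HJ}(b), $\omega\to-\infty$ at such a point. This includes the corner $(\tau_p,p)$.

\emph{A positive supremum is attained.} For $\varepsilon>0$, $0<\tau\le\bar\tau$ and $w_1<w_2<w_3$ in $I_\tau^+$, put
\[
 \Phi=\min\{\omega(\tau,w_1),\omega(\tau,w_3)\}-\omega(\tau,w_2)-\varepsilon\tau .
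\]
Suppose that $\Phi_0=\sup\Phi>0$. Since $w_2\ge0$, \eqref{eq:onesided} gives $\Phi\le C(w_3-w_2)$, so $\Phi_0$ is finite. Take a maximizing sequence that converges to $(\tau_0,w_1,w_2,w_3)$. Then $w_3-w_2\ge\Phi_0/C$. This forces $\tau_0>0$ and $(\tau_0,w_2)\in\Omega$. Along the sequence the value of $\omega$ at the middle point therefore converges, and the value at the third point is bounded below. Hence $(\tau_0,w_3)\in\Omega$. By continuity $\Phi=\Phi_0$ at the limit, and $w_1<w_2$ because $\Phi_0>0$.

\emph{Contradiction at the maximum.} We may replace $w_1$ and $w_3$ by maximum points of $\omega(\tau_0,\cdot)$ over the parts of $I^+_{\tau_0}$ to the left and to the right of $w_2$. These exist because $\omega\to-\infty$ at an open end of $I_{\tau_0}$. We choose $w_1=-1$ if $-1$ is among the maximum points on the left. By maximality of $\Phi$, the point $w_2$ minimizes $\omega(\tau_0,\cdot)$ over $I_{\tau_0}\cap(w_1,w_3)$.

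If $w_2=0$, then $w_1=-1$ and $\omega(\tau_0,0)<0$. By \eqref{eq:omega}, $\omega_w(\tau_0,0)<0$, which contradicts minimality. If $w_1=0$, then $\omega(\tau_0,0)>0$ by our choice, so $\omega_w(\tau_0,0)>0$, which contradicts maximality.

Thus $w_2$ is an interior local minimum, and \eqref{eq:omega} gives $\omega_\tau(\tau_0,w_2)\ge0$. The point $w_1$ is $-1$ or an interior local maximum, so $\omega_\tau(\tau_0,w_1)\le0$. The point $w_3$ is an interior local maximum, or else $w_3=p$ and $\tau_0>\tau_p$. In both cases $\omega_w=0$ and $\omega_{ww}\le0$ there, so $\omega_\tau(\tau_0,w_3)\le0$. For small $s>0$ the three points belong to $I^+_{\tau_0-s}$, and
\[
 \Phi(\tau_0-s,w_1,w_2,w_3)\ge\Phi_0+\varepsilon s-o(s)>\Phi_0 .
\]
This is impossible. Hence $\Phi\le0$, and we let $\varepsilon\downarrow0$.
\end{proof}

We will use \eqref{eq:valley} mostly through the following consequence:
\begin{equation}\label{eq:drop}
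 \text{if $w_1<w_2$ in $I_\tau^+$ and $\psi(\tau,w_1)>\psi(\tau,w_2)$, then $\psi(\tau,\cdot)$ is nonincreasing to the right of $w_2$.}
\end{equation}
Indeed, for $w_2\le s<s'$ the triple $(w_1,w_2,s)$ gives $\psi(\tau,s)\le\psi(\tau,w_2)<\psi(\tau,w_1)$. The triple $(w_1,s,s')$ then gives $\psi(\tau,s')\le\psi(\tau,s)$.

\subsection{The profile of the velocity}

\begin{lemma}\label{lem:profile}
Let $\tau>\tau_p$, and let $w^*$ be the largest maximum point of $\psi(\tau,\cdot)$ on $[0,p]$.
\begin{enumerate}
\item $\psi(\tau,\cdot)$ is not constant.
\item $\psi(\tau,\cdot)$ is nondecreasing on $[0,w^*]$. If $w^*<p$, then $\psi_w(\tau,\cdot)<0$ on $(w^*,p)$ and $\psi_\tau(\tau,p)>0$.
\item If $\psi(\tau,w_0)<0$, then $\psi(\tau,\cdot)$ is nonincreasing on $[w_0,p]$ and $\psi(\tau,p)=\min_{[0,p]}\psi(\tau,\cdot)<0$.
\item If $\psi(\tau,\cdot)$ takes a positive value, then $\psi(\tau,0)>0$.
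\item If $\psi(\tau,\cdot)\ge0$, then $\psi>0$ on $(\tau,\infty)\times[0,p]$. The same holds with both signs reversed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A constant profile vanishes identically, by the boundary condition at $w=0$. By Lemma~\ref{lem:window} and continuity of $L'$, the profile is nonzero for $\tau$ slightly above $\tau_p$. Backward uniqueness for \eqref{eq:psi}, proved in Appendix~\ref{app}, shows that it is nonzero at all later times.

(b) The first claim is \eqref{eq:valley} with $w_3=w^*$. Suppose $w^*<p$, and take $w'>w^*$ so close to $w^*$ that $\psi(\tau,w^*)>\psi(\tau,w')>\psi(\tau,p)$. The first inequality persists on some time interval $[\tau-\varepsilon,\tau]\subset(\tau_p,\infty)$. By \eqref{eq:drop}, $-\psi_w\ge0$ on $[\tau-\varepsilon,\tau]\times[w',p]$. This function is not identically zero, vanishes at $w=p$, and solves the linear equation obtained by differentiating \eqref{eq:psi}. By (SMP), $\psi_w(\tau,\cdot)<0$ on $(w',p)$ and $\psi_{ww}(\tau,p)>0$. Hence $\psi_\tau(\tau,p)=A\psi_{ww}(\tau,p)>0$. Finally let $w'\downarrow w^*$.

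(c) Apply \eqref{eq:drop} with $w_1=-1$, first to $w_0$ and then to a minimum point.

(d) Suppose $\psi(\tau,w_0)>0$ with $w_0>0$. This persists on some $[\tau-\varepsilon,\tau]$, and \eqref{eq:valley} with $w_1=-1$ gives $\psi\ge0$ on $[\tau-\varepsilon,\tau]\times[0,w_0]$. If $\psi(\tau,0)=0$, then (SMP) gives $\psi_w(\tau,0)>0$, contrary to \eqref{eq:psi}.

(e) Since $L>0$, the weak maximum principle for \eqref{eq:psi} gives $\psi\ge0$ at later times. By (a) and (SMP), $\psi$ is positive in the interior. A zero at an endpoint would have a nonzero derivative, which the boundary conditions exclude.
\end{proof}

\section{Turning points and horizon effects}\label{sec:turning}

\subsection{The two free boundaries}
Call a time $\tau>\tau_p$ \emph{mixed} if $\psi(\tau,\cdot)$ takes both signs. The mixed times form an open set. By Lemma~\ref{lem:profile}(c),(d),
\begin{equation}\label{eq:mixed}
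 L'(\tau)>0>H'(\tau)\qquad\text{at every mixed time.}
\end{equation}

\begin{proposition}\label{prop:switch}
The set of mixed times is an interval $(\tau_p,\tau_*)$, and $\tau_*<\infty$ if and only if $\gamma\ne1$. In that case $(\gamma-1)\psi(\tau_*,\cdot)\ge0$, and $(\gamma-1)\psi>0$ on $(\tau_*,\infty)\times[0,p]$. For every $\gamma$, $N(\tau,p)$ has the sign of $\gamma-1$ at all finite $\tau\in(\tau_p,\tau_*]$.
\end{proposition}

\begin{proof}
\emph{The first times are mixed.} By Lemma~\ref{lem:window}, $L'>0$ on some interval $(\tau_p,\tau_p+\varepsilon)$. By \eqref{eq:corner}, this interval contains a time $\tau_0$ with $H'(\tau_0)<0$. Lemma~\ref{lem:profile}(e) shows that $\psi(\tau,\cdot)$ cannot be nonnegative for any $\tau\in(\tau_p,\tau_0]$. These times are therefore mixed. Let $\tau_*\le\infty$ be the first time that is not mixed. By Lemma~\ref{lem:profile}(e), no later time is mixed.

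\emph{The balance law.} Put
\[
 J(\tau)=\ee^{K\tau}N(\tau,p)=-\ee^{K\tau}d'(\tau).
\]
From \eqref{eq:d} and \eqref{eq:corner},
\begin{equation}\label{eq:J}
 J(\tau_p+)=0,\qquad J'=-\chi\,\ee^{K\tau}\frac{H'}{H^2}.
\end{equation}
By \eqref{eq:mixed}, $J'$ has the sign of $\chi$, that is, of $\gamma-1$, on $(\tau_p,\tau_*)$. So $J$ has this sign up to and including $\tau_*$, and $|J|$ is nondecreasing on $(\tau_p,\tau_*)$.

Suppose $\tau_*<\infty$. The profile $\psi(\tau_*,\cdot)$ has one sign and is not identically zero, so $N(\tau_*,p)=\int_0^pm\psi$ is nonzero and has the same sign. Hence $\gamma\ne1$ and $(\gamma-1)\psi(\tau_*,\cdot)\ge0$. Lemma~\ref{lem:profile}(e) gives the strict sign afterwards.

\emph{Finiteness of $\tau_*$.} Suppose that $\gamma\neq1$ and $\tau_*=\infty$. Let $\tau_1=\tau_p+1$ and $j=|J(\tau_1)|>0$. By \eqref{eq:N} and \eqref{eq:mixed}, the function $P=\ee^{K\tau}N$ satisfies, for $\tau\ge\tau_1$,
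\[
 P_\tau=\mathcal AP,\qquad P(\tau,0)=0,\qquad P(\tau,p)=J(\tau),\qquad P_w(\tau,0)>0>P_w(\tau,p).
\]
By Proposition~\ref{prop:HJ}(c) there is $\alpha>0$ with $A\alpha^2-|2au-1+rw|\,\alpha\ge1$ on $[\tau_1,\infty)\times[0,p]$. Put
\[
 f_-(w)=1-\ee^{-\alpha w},\qquad f_+(w)=\frac{\ee^{\alpha w}-1}{\ee^{\alpha p}-1},\qquad\kappa=\ee^{-\alpha p}.
\]
Then $\mathcal Af_-\le-\ee^{-\alpha w}\le-\kappa f_-$ and $\mathcal Af_+\ge0$. For $C,\eta\ge0$ the function
\[
 \Theta=C\ee^{-\kappa\tau}f_--\eta f_+
\]
therefore satisfies $\Theta_\tau\ge\mathcal A\Theta$ and $\Theta(\tau,0)=0$. Given $\eta$, we fix $C$ so large that $\Theta(\tau_1,\cdot)\ge P(\tau_1,\cdot)$. This is possible because $P(\tau_1,\cdot)$ and $f_+$ are smooth and vanish at $0$, while $f_-(w)/w$ is bounded away from zero.

If $\gamma>1$, take $\eta=0$. Then $\Theta_w(\tau,p)\ge0>P_w(\tau,p)$, and comparison gives $P\le\Theta$. At $w=p$ this reads $j\le J(\tau)\le C\ee^{-\kappa\tau}$, which fails for large $\tau$.

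If $\gamma<1$, take $\eta=j$. Then $\Theta(\tau,p)\ge-j\ge J(\tau)$, and again $P\le\Theta$. Both functions vanish at $w=0$, so
\[
 0<P_w(\tau,0)\le C\alpha\ee^{-\kappa\tau}-jf_+'(0).
\]
This also fails for large $\tau$.
\end{proof}

\subsection{The purchase threshold}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
\emph{The boundaries.} Lemma~\ref{lem:window} covers $\tau\le\tau_p$, and \eqref{eq:mixed} covers $\tau_p<\tau<\tau_*$. For $\gamma=1$ nothing else remains. If $\gamma>1$, then $\psi(\tau_*,\cdot)\ge0$. Hence $H'(\tau_*)=0$ by continuity, and $L'(\tau_*)>0$ by Lemma~\ref{lem:profile}(a),(d). Both derivatives are positive after $\tau_*$, and we set $\tau_H=\tau_*$. If $\gamma<1$, then in the same way $L'(\tau_*)=0$, and $H'(\tau_*)<0$ by Lemma~\ref{lem:profile}(a),(c). Both derivatives are negative after $\tau_*$, and we set $\tau_L=\tau_*$.

\emph{Where the threshold decreases.} Since $\zb+p=dH$,
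\begin{equation}\label{eq:y}
 y:=\frac{\zb'}{\zb+p}=\frac{H'}H+\frac{d'}d=\psi(\tau,p)-\frac{\int_0^pm\psi}{\int_0^pm}=\frac{Y(\tau,p)}{d}.
\end{equation}
So $y$ compares the endpoint value of $\psi$ with a weighted mean of $\psi$. If $\psi(\tau,\cdot)$ takes a negative value, then $y(\tau)<0$ by Lemma~\ref{lem:profile}(a),(c). This proves $\zb'<0$ on $(\tau_p,\infty)$ when $\gamma\le1$, and on $(\tau_p,\tau_H)$ when $\gamma>1$. In the latter case also $y(\tau_H)<0$, because $\psi(\tau_H,p)=0$ and $N(\tau_H,p)>0$.

\emph{Convexity of $\log H$.} Suppose $y(\tau)\le0$. As $\psi(\tau,\cdot)$ is not constant, its weighted mean is less than its maximum. Hence $\psi(\tau,p)$ is less than the maximum, and $w^*<p$. Lemma~\ref{lem:profile}(b) gives
\begin{equation}\label{eq:convex}
 (\log H)''(\tau)=\psi_\tau(\tau,p)>0\qquad\text{whenever }y(\tau)\le0 .
\end{equation}
In particular $H''(\tau_H)>0$ when $\gamma>1$.

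\emph{Existence of a critical point.} Let $\gamma>1$. If $y<0$ on all of $[\tau_H,\infty)$, then $\log H$ is strictly convex there with zero slope at $\tau_H$, so it tends to infinity. But $\log H=\log L+\int_0^p\mathrm dw/u$ is bounded above on $[\tau_H,\infty)$, by $L<1$ and Proposition~\ref{prop:HJ}(c). So $y$ vanishes somewhere in $(\tau_H,\infty)$.

\emph{Uniqueness.} Consider any zero of $y$ in $(\tau_H,\infty)$, and put $k=H'/H=-d'/d>0$ there. Equation \eqref{eq:d} and its derivative give
\[
 K+\frac{\chi}{dH}=\frac1d+k,\qquad \frac{d''}{d}=k\Bigl(K+\frac{\chi}{dH}\Bigr).
\]
Hence $(d'/d)'=d''/d-k^2=k/d$. By \eqref{eq:y} and \eqref{eq:convex},
\[
 y'=(\log H)''+\frac kd>0 .
\]
Every zero of $y$ is thus a transversal crossing from below, so there is exactly one. We call it $\tau_z$, and $\zb''(\tau_z)=(\zb(\tau_z)+p)\,y'(\tau_z)>0$.
\end{proof}

\subsection{Consumption and portfolio}

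\begin{proof}[Proof of Theorem~\ref{thm:policy}]
For $0<z<\zb(\tau)$ let $w=w(\tau,z)\in(0,p)$ solve $Z(\tau,w)=z$. It is strictly increasing in $z$, and \eqref{eq:Z} gives $w_\tau=-uY/M$. In \eqref{eq:policies} we have $W=w$ and $\lambda=\ee^{\rho(\tau,w)}$. Therefore
\begin{equation}\label{eq:effects}
 \Pi_\tau=-\frac{|\theta|}{\gamma\sigma}\,\frac{uY}{M},\qquad \frac{\lambda_\tau}{\lambda}=\psi+\frac{w_\tau}{u}=\frac NM .
\end{equation}

Suppose first that $L'(\tau)>0$. Then $\psi_w(\tau,0)>0$ by \eqref{eq:psi}, so $w^*>0$. Since $Y_w=M\psi_w$, Lemma~\ref{lem:profile}(b) shows that $Y(\tau,\cdot)$ is positive on $(0,w^*]$ and strictly decreasing on $[w^*,p]$. By \eqref{eq:y}, $Y(\tau,p)$ has the sign of $\zb'(\tau)$. For $\tau_p<\tau<\tau^\circ$ we have $L'>0>\zb'$, so $Y$ changes sign exactly once, from positive to negative. This is (a). For $\gamma>1$ and $\tau>\tau_z$ we have $L'>0$ and $\zb'>0$, so $Y>0$ on $(0,p]$. This is (b) for $\gamma>1$.

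If $\gamma<1$ and $\tau>\tau_L$, then $\psi<0$. Lemma~\ref{lem:profile}(c) gives $\psi_w\le0$, and $\psi_w(\tau,0)<0$ by \eqref{eq:psi}. Hence $Y<0$ and $N<0$ on $(0,p]$, which completes (b).

For (c), note that $\lambda_\tau=L'$ at $z=0$, and that $\lambda_\tau/\lambda=-d'/d=N(\tau,p)/d$ for $z\ge\zb(\tau)$. The case $\tau>\tau_L$ follows from $N<0$. For $\tau_p<\tau<\tau_L$, \eqref{eq:mixed} and Lemma~\ref{lem:profile}(b) show that $N_w=m\psi$ is first positive and then negative, with a single zero. Since $N(\tau,0)=0$ and $N(\tau,p)<0$ by Proposition~\ref{prop:switch}, $N$ changes sign exactly once in $(0,p)$, from positive to negative.
\end{proof}

\subsection{Long horizons without a stationary solution}\label{sec:long}
The right side of \eqref{eq:U} is negative when $U_g$ is small, uniformly in $w\in[0,p]$. Solving backward from $p$, the solution therefore stays away from zero, has bounded derivative, and exists on $[0,p]$. It depends smoothly on $g$. The derivative $V=\partial_gU_g$ solves $aV'=1+(1-rw)V/U_g^2$ with $V(p)=0$, whence
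\begin{equation}\label{eq:D}
 \frac{\mathrm d}{\mathrm dg}\bigl(1-aU_g(0)\bigr)=D_g:=\int_0^p\exp\Bigl(-\int_0^w\frac{1-rs}{aU_g(s)^2}\dd s\Bigr)\dd w>0 .
\end{equation}
Let $\Gamma$ be the inverse of $g\mapsto1-aU_g(0)$. It is smooth and increasing on an open interval.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Here $\gamma<1$ and $\liminf L=0$. By Theorem~\ref{thm:shape}(c), $L\downarrow0$ on $(\tau_L,\infty)$. Fix $\tau_1>\tau_L$ and consider $\tau\ge\tau_1$. By Proposition~\ref{prop:switch} and Lemma~\ref{lem:profile}(c), $\psi<0$ and $\psi_w\le0$. Thus $u_\tau=-u^2\psi_w\ge0$, and
\[
 g_-(\tau):=-\frac{L'}{L}\ \le\ -\psi(\tau,w)\ \le\ -\frac{H'}{H}=:g_+(\tau).
\]

\emph{Comparison at a fixed time.} By \eqref{eq:hodo}, $u(\tau,\cdot)$ solves \eqref{eq:U} with the constant $g$ replaced by the function $-\psi(\tau,\cdot)$. For a constant $h$, the difference $e=u-U_h$ therefore satisfies
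\[
 ae_w=(-\psi-h)+\frac{1-rw}{uU_h}\,e,\qquad e(p)=0 .
\]
Taking $h=g_\pm(\tau)$ and integrating backward gives
\begin{equation}\label{eq:sandwich}
 U_{g_+(\tau)}\le u(\tau,\cdot)\le U_{g_-(\tau)} .
\end{equation}
At $w=0$ we have $au=1-L$. So $L(\tau)$ lies in the domain of $\Gamma$, and
\begin{equation}\label{eq:Gamma}
 g_-(\tau)\le\Gamma(L(\tau))\le g_+(\tau).
\end{equation}
The domain of $\Gamma$ is an interval that also contains $1-aU_0(0)\le0$, hence it contains $0$. Thus $g=\Gamma(0)$ is the unique solution of $aU_g(0)=1$. It is nonnegative, and positive exactly when $aU_0(0)>1$. By \eqref{eq:D},
\begin{equation}\label{eq:expand}
 \Gamma(L)=g+L/D_g+O(L^2)\qquad(L\downarrow0).
\end{equation}

\emph{The rate.} Put $E(\tau)=\exp\int_{\tau_1}^\tau\Gamma(L(s))\dd s$. By \eqref{eq:Gamma}, $LE$ is nondecreasing and $HE$ is nonincreasing. Since $L<H$, the product $LE$ has a limit $\ell\in(0,\infty)$.

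If $g>0$, then $E\ge\ee^{g(\tau-\tau_1)}$, so $L$ is integrable on $[\tau_1,\infty)$. By \eqref{eq:expand}, $\ee^{-g\tau}E$ has a positive finite limit, which proves (a). If $g=0$, then $E'=\Gamma(L)E\to\ell/D_0$. Hence $E\sim\ell\tau/D_0$ and $L\sim D_0/\tau$, which proves (b).

\emph{The profile.} The nonnegative function $g_+-g_-=-(\log(H/L))'$ is integrable on $[\tau_1,\infty)$, because $\log(H/L)>0$. It therefore tends to zero along some sequence $\tau_n\to\infty$. By \eqref{eq:Gamma}, $g_\pm(\tau_n)\to g$, and by \eqref{eq:sandwich}, $u(\tau_n,\cdot)\to U_g$ uniformly. As $u$ is monotone in $\tau$, the convergence holds as $\tau\to\infty$. The remaining limits follow from
\[
 \log\frac HL=\int_0^p\frac{\mathrm ds}{u},\qquad
 \zb=Z(\tau,p)=\int_0^p\Bigl[\exp\Bigl(\int_w^p\frac{\mathrm ds}{u}\Bigr)-1\Bigr]\dd w .\qedhere
\]
\end{proof}

\begin{remark}
(i) In case (a) the proof shows that $\rho(\tau,\cdot)+g\tau$ converges uniformly, so the solution approaches a travelling wave. Replacing $\beta$ by $\beta+\gamma g$ replaces $b_0$ by $b_0-g$. Thus $\gamma g$ is the extra impatience that would put the problem on the edge of stationary solvability.

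(ii) Both cases occur. Fix $a$, $K$, $r$ and $p$. Every $\gamma\in(0,1]$ is then admissible, with $\theta=\gamma\sqrt{2a}$ and $\beta=(1-\gamma)r+\gamma K+\gamma(1-\gamma)a>0$. The number $aU_0(0)$ is continuous in $\gamma$ and less than one at $\gamma=1$. It is at least $(1-rp)/\gamma-p|b_0|$, which tends to infinity as $\gamma\downarrow0$.
\end{remark}

\section{Implications}\label{sec:implications}

The computations in \citet[Section 5]{HJ} provide an independent check. In their baseline, $\gamma=2$ and $\tau_p=14.38$. They report that $H$ starts to increase about two years beyond $\tau_p$, and that $\zb$ is smallest near $\tau=18.5$. This is the order $\tau_p<\tau_H<\tau_z$ of Theorem~\ref{thm:shape}(a). Their example with $\gamma=0.7$ has a single maximum of $L$, near $\tau=18$, as in part (c).

Their example without a stationary solution has $\gamma=0.3$, $a=1/18$, $b_0=-0.05$, $r=0.02$ and $p=12.5$. A numerical integration of the scalar equation \eqref{eq:U} gives $g\approx0.10$, and the formula of Theorem~\ref{thm:long} gives $\zb^\infty\approx2.65$. This is the level they obtain by solving the full free boundary problem.

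For $\gamma>1$, the age $T-\tau_z$ separates two phases of any working life longer than $\tau_z$. Before that age the threshold falls as the investor gets older, although the remaining payoff period of a purchase is shrinking. By Theorem~\ref{thm:policy}(b), her risky position per unit of income also grows with age at each fixed wealth--income ratio in the no-action region. After that age the threshold rises, and it diverges when the final window begins. No choice of the price or the market parameters produces a third phase.

\section{Concluding remarks}\label{sec:conclusion}

Under Assumption~\ref{ass}, the sign of $\gamma-1$ determines the number and the order of all turning points of the two free boundaries and the purchase threshold. The argument has two separate parts. The three-point principle does not involve the value of $\gamma$, and it limits the possible shapes. The balance law \eqref{eq:J} then selects among them. Its initial value vanishes because preferences are the same before and after retirement. A different weight on the retirement payoff would change that value, and it would be interesting to know how the three configurations are then distributed over the parameters. Our results also leave open where the turning points lie, and in particular how they behave as $\gamma$ approaches one.

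\appendix
\section{Two computations}\label{app}

\paragraph{The identities \eqref{eq:Z}--\eqref{eq:N}.}
Substitute $\eta=\ee^{\rho}$ in Proposition~\ref{prop:HJ}(d). Since $m_w=-m\rho_w=-m/u$,
\[
 mZ=-\int_0^ws\,m_w(\tau,s)\dd s=M-wm .
\]
Differentiation gives the formulas for $Z_w$ and $Z_\tau$. Moreover $\lambda\X_\lambda=\X+W=M/m$, so the chain rule $Z_\tau=\X_\tau+\lambda\X_\lambda\psi$ gives $\X_\tau=-N/m$.

By \eqref{eq:hodo} and $a+b_0-r=-K$,
\[
 m_\tau=amu_w+b_0m-(1-rw)m_w=\bigl((au-1+rw)m\bigr)_w-Km .
\]
At $w=0$ we have $(au-1)m=-Lm=-1$, and integration gives \eqref{eq:M}. Differentiating \eqref{eq:M} in $\tau$,
\[
 N_\tau=-KN+(au-1+rw)m\psi+au^2m\psi_w .
\]
Inserting $m\psi=N_w$ and $m\psi_w=N_{ww}+N_w/u$ yields \eqref{eq:N}.

\paragraph{Backward uniqueness.}
We use the classical Dirichlet quotient argument \citep{BT}. Suppose that $\tau_p<\tau_1<\tau_2$, that $\psi(\tau,\cdot)\not\equiv0$ for $\tau\in[\tau_1,\tau_2)$, and that $\psi(\tau_2,\cdot)\equiv0$. Work in $L^2(0,p)$, and let $C$ denote constants that are uniform on $[\tau_1,\tau_2]$. Put
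\[
 S=-(A\psi_w)_w,\qquad f=-(1-rw)\psi_w,\qquad \mathcal E=\|\psi\|^2,\qquad \mathcal D=\int_0^pA\psi_w^2\dd w+L\psi(\tau,0)^2 .
\]
The boundary conditions in \eqref{eq:psi} give $\langle S,\phi\rangle=\int_0^pA\psi_w\phi_w\dd w+L\psi(\tau,0)\phi(0)$ for every smooth $\phi$. Hence $\mathcal D=\langle S,\psi\rangle$ and $\mathcal D'\le2\langle S,\psi_\tau\rangle+C\mathcal D$. Also $\|f\|^2\le C\mathcal D$.

Let $\nu=\mathcal D/\mathcal E$ and $R=S-\nu\psi$. Then $R\perp\psi$ and $\psi_\tau=-R-\nu\psi+f$, so
\[
 \nu'\le\frac2{\mathcal E}\langle R,\psi_\tau\rangle+C\nu=\frac2{\mathcal E}\bigl(\langle R,f\rangle-\|R\|^2\bigr)+C\nu\le\frac{\|f\|^2}{2\mathcal E}+C\nu\le C\nu .
\]
Thus $\nu$ is bounded on $[\tau_1,\tau_2)$. It follows that $(\log\mathcal E)'\ge-2\nu-C\sqrt\nu$ is bounded below there, which contradicts $\mathcal E(\tau_2)=0$.

\end{document}
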